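# Entropy Regularization Gives Softmax Policy Gradient an Exponential Advantage

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare on-policy stochastic softmax policy gradient (PG) with and without entropy regularization, measuring both by the unregularized return. Entropy helps in practice, but existing theory leaves open whether a better step-size would do equally well. We show that it would not. Without entropy, we give a bandit and a uniformly initialized Markov decision process (MDP), each with $n+2$ actions, on which PG needs $e^{\Omega(n)}$ episodes. This holds for every rule that sets the step-size and batch size before sampling, even if the rule knows the environment. With well-conditioned linear features, every such rule can fail forever. With entropy and a decreasing temperature, the same estimator returns an $\epsilon$-optimal last iterate after $O(1/\epsilon^2)$ episodes, without oracle knowledge. The constant is explicit. It is polynomial for contextual bandits with smooth overparameterized policies, and for tabular MDPs with a fixed discount factor. The proof uses a new Łojasiewicz inequality that involves no action probability.

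## 1 Introduction

Softmax policy gradient (PG) is often run with an entropy bonus, which is observed to keep the policy out of flat regions of the objective (Ahmed et al., 2019). We ask whether this bonus changes the sample complexity of finding a good policy.

Without regularization, tabular softmax PG converges globally with exact gradients (Agarwal et al., 2021; Mei et al., 2020a), and with stochastic gradients in bandits (Mei et al., 2023a; 2024). Lu et al. (2024) designed step-sizes that need no oracle knowledge. Their $\tilde O(1/\epsilon^3)$ bound depends on the smallest probability that the iterates give to an optimal action, and this probability can be tiny (Mei et al., 2020b). Li et al. (2023) proved a lower bound that is doubly exponential in the horizon. Wang et al. (2026) proved a bandit lower bound whose exponent grows with the number of actions. Both results use exact gradients and a bounded constant step-size, so neither rules out a better step-size rule.

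With entropy, fast convergence to the *regularized* optimum is known (Mei et al., 2020a; Ding et al., 2021; Chen et al., 2026). The explicit bounds for the original objective are exponential (Yang et al., 2020; Labbi et al., 2026). Polynomial bounds have been obtained by using natural gradients (Cen et al., 2022), a log-barrier (Agarwal et al., 2021; Zhang et al., 2021), or a replacement for the softmax (Labbi et al., 2026).

Our starting point is the multi-stage method of Lu et al. (2024), which repeatedly lowers the temperature. Its analysis assumes a Polyak–Łojasiewicz (PŁ) constant that is polynomial in the temperature. Those authors observe that entropy helps after a bad initialization, but do not prove an advantage. They leave open how to connect the regularized and unregularized Łojasiewicz conditions, and how to handle nonlinear policies. We make the following contributions.

**Contribution 1**: In Section 3, we show that tuning cannot make unregularized PG sample-efficient. On two tabular instances of size $n$, every step-size and batch-size rule succeeds within $T$ episodes with probability $O(\ln(nT)/n)$. On a log-linear bandit, the probability of *ever* succeeding is $O(1/\sqrt n)$.

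**Contribution 2**: In Section 4.1, we prove a Łojasiewicz inequality that bounds an unregularized value gap by the regularized gradient. Its coefficient is only logarithmic.

**Contribution 3**: In Section 4.2, we use this inequality to prove an $O(1/\epsilon^2)$ last-iterate bound for annealed entropy, with no assumption on the iterates. It covers tabular and overparameterized nonlinear policies. It is polynomial on all three hard instances, which gives an exponential separation for tabular policies and an infinite one for log-linear policies (Table 1).

| Instance | Initial policy | No entropy, any rule | Annealed entropy |
|---|---|---|---|
| 1. Tabular bandit | favours one arm | $e^{\Omega(n)}$ | $\mathrm{poly}(n)$ |
| 2. Tabular MDP, $\gamma=1/2$ | uniform | $e^{\Omega(n)}$ | $\mathrm{poly}(n)$ |
| 3. Log-linear bandit | uniform | $\infty$ | $\tilde O(n^8)$ |

Table 1: Episodes needed for sub-optimality below $1/16$ with constant probability.

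## 2 Problem Setup & Background

We consider a discounted MDP with $S$ states, $A\ge2$ actions, transition kernel $\mathcal P$, and discount factor $\gamma\in[0,1)$. Rewards lie in $[0,1]$ and have mean $r(s,a)$. As in Lu et al. (2024), the start distribution $\rho$ is uniform. A *contextual bandit* has $\gamma=0$, and a *bandit* also has $S=1$. We write
$$H:=\frac1{1-\gamma},\qquad B:=1+H\ln A .$$

Let $V^\pi$ be the value function and $V^*$ the optimal one. The discounted entropy is $\mathbb H^\pi(s):=-\mathbb E\sum_k\gamma^k\ln\pi(a_k|s_k)\in[0,H\ln A]$. At temperature $\tau>0$, the regularized value $V^\pi_\tau:=V^\pi+\tau\mathbb H^\pi$ is maximized at all states by one policy $\pi^*_\tau$. For a distribution $\nu$ on states, $V^\pi(\nu)$ is the average of $V^\pi$, and likewise for other functions of the state.

Parameters $w\in\mathbb R^d$ define logits $\theta(w)\in\mathbb R^{SA}$, with Jacobian $J(w)$, and a policy $\pi_w(a|s)\propto\exp(\theta(w)(s,a))$. The *tabular* case is $\theta(w)=w$. Set $f(w):=V^{\pi_w}(\rho)$, $f^\tau(w):=V_\tau^{\pi_w}(\rho)$ and $f^*:=V^*(\rho)$.

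An *episode* starts at $s_0\sim\rho$, follows $\pi_w$, and stops after each step with probability $1-\gamma$. If its last step is $L$ and its rewards are $\hat r_k$, the REINFORCE estimator (Williams, 1992) is
$$\sum_{k=0}^{L}\big(\hat r_k-\tau\ln\pi_w(a_k|s_k)\big)\sum_{j=0}^{k}\nabla_w\ln\pi_w(a_j|s_j).\tag{1}$$
It is unbiased for $\nabla f^\tau(w)$. For tabular bandits and $\tau=0$, it is the estimator of Lu et al. (2024).

**Update 1** (Stochastic Softmax PG). $w_{t+1}=w_t+\eta_t\hat g_t$, where $\hat g_t$ averages (1) over $N_t$ independent episodes at temperature $\tau_t$.

We write $\pi_t$ and $\theta_t$ for the policy and logits at $w_t$.

## 3 Policy Gradient without Entropy Regularization

In this section $\tau_t=0$. A *rule* chooses $\eta_t\ge0$ and $N_t\ge1$ before the episodes of iteration $t$ are drawn. It may use the whole past, extra randomness and full knowledge of the environment. There is no upper bound on either choice. Rules include all schedules, restarts of a schedule, and step-sizes computed from the reward gap, the optimal policy or the exact gradient.

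Each of our instances has an optimal action $*$, a set $\mathcal L$ of *lures* with reward $1/4$, and a set $\mathcal Z$ of $n$ *null* actions with reward $0$. Rewards and transitions are deterministic.

**Instance 1** (tabular bandit). Arm $*$ has reward $1$, and there is one lure $b$. Initially $\theta_1(b)=\ln n$ and all other logits are $0$. Every arm therefore starts with probability at least $1/(2n+1)$.

**Instance 2** (tabular MDP). Here $\gamma=1/2$, $\theta_1=0$, and there is one lure $b$. The states are $x$, $x'$, an absorbing sink, and $n$ feeder states from which every action leads to $x$. Action $*$ leads from $x$ to $x'$, and all other transitions lead to the sink. The only nonzero rewards are $r(x,b)=1/4$ and $r(x',*)=1$.

**Instance 3** (log-linear bandit). Arm $*$ has reward $1$, and there are $n$ lures. We take $w_1=0$ and $\theta(w)=Jw$, where
$$JJ^\top=\tfrac23W,\qquad W:=I-\frac{e_*\mathbf 1_{\mathcal L}^\top+\mathbf 1_{\mathcal L}e_*^\top}{2\sqrt n}.$$
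The eigenvalues of $JJ^\top$ lie in $[1/3,1]$.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n\ge256$, using Update 1 with $\tau_t=0$ and any rule results in the following.*

*(i) On Instances 1 and 2, for every $T\ge1$,*
$$\Pr\Big[\exists t:\ \textstyle\sum_{k<t}N_k\le T\ \text{ and }\ f^*-f(w_t)<\tfrac1{16}\Big]\le\dfrac{C\ln(enT)}{n}.$$

*(ii) On Instance 3, $\Pr\big[\exists t:\ f^*-f(w_t)<\tfrac1{16}\big]\le C/\sqrt n$.*

*On Instances 1 and 3, the same bounds hold with the leave-one-out baseline and even batch sizes.*

The proof is in Appendix B. Tabular updates conserve the sum of the logits, so the lure gains about $n$ times what each null action loses. The optimal action moves at roughly the pace of one null action. Long before it gains a constant, the lure leads by $\ln T$ and the optimal action is no longer sampled. In Instance 3, the features also push the optimal action down whenever the lures rise.

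For exact gradients, this way of reinforcing a suboptimal action is described by Mei & Osband (2026) and used by Wang et al. (2026). Failures with linear features are also known (Mei et al., 2023b; Lin et al., 2025). The new step is a bound that holds uniformly over step-sizes and batch sizes, including rules that gamble on the noise with very large steps.

## 4 Policy Gradient with Entropy Regularization

We now lower the temperature slowly and show that the iterates follow the path $\tau\mapsto\pi^*_\tau$. Path following is a classical idea, used for policy optimization by Li et al. (2022) and Lu et al. (2024).

### 4.1 A Łojasiewicz Inequality along the Regularization Path

A PŁ constant that is polynomial in $\tau$ is not available near $\pi^*_\tau$. On two arms with reward gap $\Delta$, a second-order expansion at $\pi_\tau^*$ gives
$$\frac{\|\nabla f^\tau\|_2^2}{\max f^\tau-f^\tau}\ \longrightarrow\ 4\tau\,\pi^*_\tau(1)\pi^*_\tau(2)\le4\tau e^{-\Delta/\tau}.$$
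We use a different inequality. Define the regularized gap in units of the temperature,
$$\Psi(s):=\big[V_\tau^{\pi^*_\tau}(s)-V_\tau^\pi(s)\big]/\tau .$$
For $R\ge1$, let
$$K:=\frac{1+\ln R}{\ln(1/\gamma)}\quad(K:=0\text{ if }\gamma=0),\qquad\Gamma:=B+14+8K\big(B+\ln(HAR)\big).\tag{2}$$

**Theorem 2.** *Let $\tau>0$, let $\nu$ be a distribution on states, and let $\pi$ be a softmax policy. Assuming (i) $\max_s\Psi(s)\le e^{-\Gamma}$ and (ii) $0<\max_s\Psi(s)\le R\,\Psi(\nu)$,*
$$V^{\pi^*_\tau}(\nu)-V^\pi(\nu)+\tau\Psi(\nu)\ \le\ 6\ln\!\Big(\frac1{\Psi(\nu)}\Big)\,\big\|\nabla_\theta V^\pi_\tau(\nu)\big\|_1 .$$

The gradient can be small compared with $\Psi$ when some actions are *starved*, meaning that $\pi$ plays them much less often than $\pi^*_\tau$ does. Under (i), a starved action is already rare under $\pi^*_\tau$, so its advantage is very negative. Starving it therefore raises the unregularized value, which compensates for the missing gradient.

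The difference $V^{\pi^*_\tau}-V^\pi$ is the derivative of $\Psi$ with respect to $1/\tau$. Theorem 2 thus says that whenever cooling increases $\Psi$, there is a gradient available to undo the increase.

### 4.2 Theoretical Convergence

Let $\lambda\in(0,1]$ be a lower bound on the eigenvalues of $JJ^\top$. Take $R=2$ and $\lambda=1$ in the tabular case, and $R=S$ otherwise. With $\Gamma$ from (2), define
$$\kappa:=\frac{e^{-\Gamma}}S,\qquad\tau_0:=\frac{4H}\kappa,\qquad c:=\frac{\lambda\kappa}{18SAH\ln^2(2/\kappa)}.$$

**Update 2** (Annealed Entropy). Use Update 1 with $N_t=1$ and $\dfrac1{\tau_t}=\dfrac1{\tau_{t-1}}+c\,\eta_t$.

For a failure probability $\delta\in(0,1)$, let
$$p:=\max\{2,\ln(3S/\delta)\},\qquad\sigma:=13p^2H^2\big(1+\tau_0(p+\ln A)\big),\qquad v:=\frac\kappa{300Hp}.$$
None of these quantities depends on the rewards or transitions.

**Theorem 3.** *Let $T\le\infty$. Assume that*

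*(i) $J$ is $1$-Lipschitz in operator norm and $\lambda I\preceq JJ^\top\preceq I$ on the ball of radius $1+6Hc^{-1}\ln(\tau_0/\tau_T)$ around $w_1$ (on all of $\mathbb R^d$ if $T=\infty$);*

*(ii) $\pi_1$ is uniform or, more generally, has $\max_s\Psi(s)\le\kappa/4$ at temperature $\tau_0$;*

*(iii) the step-sizes are positive, deterministic, and satisfy $\sum_{t\le T}\eta_t^2\le(v/\sigma)^2$.*

*Then, with probability at least $1-\delta$, Update 2 satisfies, for all $t\le T$,*
$$\|V^*-V^{\pi_{t+1}}\|_\infty\ \le\ B\tau_t\ \le\ \frac{B}{c\sum_{k\le t}\eta_k}.$$

Assumption (i) holds for tabular policies. For nonlinear policies it is the tangent-kernel condition used to study wide networks (Liu et al., 2022), and its upper bounds can be arranged by rescaling $w$. The required radius grows only logarithmically with $1/\tau_T$.

Substituting $\eta_t=v/(\sigma\sqrt T)$ gives the following bounds.

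**Corollary 1.** *Under (i) and (ii), the last iterate is $\epsilon$-optimal at every state with probability at least $1-\delta$ after $T=\lceil(B\sigma/(cv\epsilon))^2\rceil$ episodes. Up to factors polynomial in $\ln(SA/\delta)$, this is*

- *$S^8A^8/(\lambda\epsilon)^2$ for contextual bandits;*
- *$S^8A^{O(H^2)}/\epsilon^2$ for tabular MDPs;*
- *$(SA)^{O(H^2\ln(eS))}/(\lambda\epsilon)^2$ for MDPs with a general parameterization.*

The exponent of $\epsilon$ is optimal, already for two arms (Mannor & Tsitsiklis, 2004). Exponentially decreasing step-sizes $\eta_t=T^{-t/T}v/(\sigma\sqrt T)$, of the form used by Lu et al. (2024), cost a factor $O(\ln^2T)$. Step-sizes proportional to $1/(\sqrt t\ln(t+1))$ give error $O(\ln t/\sqrt t)$ at all times, without knowing $T$.

### 4.3 Bad Initialization and the Separation

In tabular bandits, a first stage at the fixed temperature $\tau_0$ establishes assumption (ii).

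**Proposition 1.** *Consider a tabular bandit with $\Omega:=\max_a\theta_1(a)-\min_a\theta_1(a)$. Using Update 1 with $\tau_t=\tau_0$, $N_t=1$ and an explicit constant step-size gives $\Psi\le\kappa/4$ with probability at least $1-\delta$ after $\mathrm{poly}(A,e^\Omega,\ln(1/\delta))$ episodes.*

Instance 1 has $e^\Omega=n$. Instances 2 and 3 start from the uniform policy, with $\lambda=1$ and $\lambda=1/3$ respectively. Combining the results above gives the separation.

**Corollary 2.** *On each of Instances 1–3, PG with annealed entropy finds an $\epsilon$-optimal policy with probability at least $1-\delta$ from $\mathrm{poly}(n,\ln(1/\delta))/\epsilon^2$ episodes. Without entropy and for large $n$, every rule needs $e^{\Omega(n)}$ episodes on Instances 1 and 2 to reach sub-optimality below $1/16$ with probability $1/2$. On Instance 3, no number of episodes suffices.*

## 5 Discussion

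We showed that entropy gives on-policy softmax PG an advantage that step-sizes and batch sizes cannot reproduce, even with oracle knowledge. In particular, the robustness to bad initialization observed by Lu et al. (2024) can amount to an exponential gain.

Our constants and polynomial degrees are large and are not meant as tuning advice. For MDPs the degree grows with the horizon, and for non-tabular policies with $\gamma>0$ the bound is quasi-polynomial. Assumption (i) of Theorem 3 requires $d\ge SA$. The lower bounds do not cover step-sizes that depend on the current batch, or general baselines. Extending both sides to compact policy classes and to these methods remains open.

---

# Supplementary Material

**Organization of the Appendix.** A: Definitions. B: Proofs in Section 3. C: Proofs in Section 4.

## A Definitions

For a function $Y$ of the state, let $\mathcal PY(s,a):=\sum_{s'}\mathcal P(s'|s,a)Y(s')$ and $\mathcal P^\pi Y(s):=\sum_a\pi(a|s)\mathcal PY(s,a)$. The occupancy $o_\nu(s):=\sum_k\gamma^k\Pr^\pi[s_k=s\mid s_0\sim\nu]$ has total mass $H$. Write
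$$\langle\phi\rangle_\nu:=\sum_{s,a}o_\nu(s)\,\pi(a|s)\,\phi(s,a).$$

Let $q:=\pi^*_\tau$. We use the performance difference lemma (Kakade & Langford, 2002), the soft Bellman equation, and the regularized gradient formula (Mei et al., 2020a):
$$V^\pi(\nu)-V^q(\nu)=\langle r+\gamma\mathcal PV^q-V^q\rangle_\nu,\tag{3}$$
$$\tau\ln q=r+\gamma\mathcal PV^q_\tau-V^q_\tau,\tag{4}$$
$$\frac{\partial V_\tau^\pi(\nu)}{\partial\theta(s,a)}=\tau\,o_\nu(s)\pi(a|s)\alpha(s,a),\qquad\tau\alpha:=r+\gamma\mathcal PV^\pi_\tau-V^\pi_\tau-\tau\ln\pi.\tag{5}$$

Let $\mathrm{KL}(s):=\mathrm{KL}(\pi(\cdot|s)\,\|\,q(\cdot|s))$. Subtracting (4) from the definition of $\alpha$, and then using $\sum_a\pi\alpha=0$, gives
$$\alpha=\Psi-\gamma\mathcal P\Psi-\ln(\pi/q),\qquad\Psi=\mathrm{KL}+\gamma\mathcal P^\pi\Psi.\tag{6}$$
In particular, $0\le\mathrm{KL}\le\Psi$ and $\Psi(\nu)=\langle\mathrm{KL}\rangle_\nu$.

For a martingale $M$ in a Euclidean space with $M_0=0$, and $p\ge2$, the inequalities of Burkholder (1988), Doob and Minkowski give
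$$\Big\|\sup_t\|M_t\|\Big\|_{L^p}\le p\Big(\sum_t\|M_t-M_{t-1}\|_{L^p}^2\Big)^{1/2}.\tag{7}$$

## B Proofs in Section 3

### B.1 Proof of Theorem 1

In the bandits, call the only state $x$. Logits and probabilities refer to $x$ unless stated otherwise. In Instance 2, an episode visits $x$ with probability $\vartheta=(1+n/2)/(n+3)\in[1/3,1/2]$.

It suffices to show that $\pi_t(*)\le1/4$. In the bandits, this gives sub-optimality at least $9/16$. In Instance 2, it gives $V^{\pi_t}(x)\le5/16$, while $V^*(x)=1/2$, so the sub-optimality is at least $3\vartheta/16\ge1/16$.

**Accounting.** Let $\bar\eta_t:=\eta_t/N_t$. An episode collects at most one nonzero reward. Starting from $z_1=0$, obtain $z_{t+1}$ from $z_t$ by adding $\bar\eta_t\hat r\,(e_a-\pi_t)$ for each episode that plays $a$ at $x$ and collects total reward $\hat r$. Then $\theta_t=\theta_1+z_t$ in Instances 1 and 2. In Instance 3, $\theta_t=Wz_t$ after absorbing the factor $2/3$ into $\eta_t$.

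An episode is *lured* if it plays a lure at $x$, and *helpful* if it plays $*$ at $x$. We make one exception. In Instance 2, call iteration $t$ *early* if $\theta_k(b)\le\ln n$ for all $k\le t$. In early iterations, helpful instead means collecting reward $1$. The two types are always disjoint. Let $N^l_t,N^h_t$ be their counts and $p^l_t,p^h_t$ their probabilities per episode.

The coordinates of $z_t$ sum to zero. Its null coordinates are equal and non-increasing, and we write them as $-X_t/n$. Hence
$$X_{t+1}-X_t\ge\tfrac14\bar\eta_t\pi_t(\mathcal Z)N_t^l,\qquad z_t(*)\le U_t:=\sum_{k<t}\bar\eta_kN^h_k,\qquad\sum_{a\in\mathcal L}z_t(a)=X_t-z_t(*).\tag{8}$$

Fix a scale $\Lambda\ge1$ and define
$$D_t:=\frac{\bar\eta_t\pi_t(\mathcal Z)N^l_t}{4\Lambda},\qquad E_t:=\min\Big\{1,\frac{\bar\eta_tN_t^h}{1+D_t}\Big\},\qquad\chi_t:=\frac{p^h_t}{p^l_t\,\pi_t(\mathcal Z)}.$$
Conditioning on the past and on $(\eta_t,N_t)$, Lemma 1 gives
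$$\mathbb E_tE_t\le8\Lambda\chi_t\,\mathbb E_t\min\{1,D_t\}.\tag{9}$$

Call $t$ *quiet* if $\sum_{k<t}E_k<1/8$. In that case $\bar\eta_kN_k^h=E_k(1+D_k)$ for all $k<t$. By (8), $\sum_{k<t}D_k\le X_t/\Lambda$. Therefore
$$U_t\le\tfrac18\,(1+X_t/\Lambda)\quad\text{for quiet }t.\tag{10}$$

**Instances 1 and 2.** Take $\Lambda=\ln(enT)$. We may assume $\Lambda\le n$, since the claim is otherwise trivial. Let $\zeta$ be the first $t$ that is not quiet or has $X_t\ge\Lambda$. For $t<\zeta$, we have $\theta_t(*)\le U_t\le1/4$, and the null logits lie in $[-1,0]$. In particular $\pi_t(*)\le4/n$. We claim that $\chi_t\le324/n$.

*Instance 1, or a non-early iteration of Instance 2.* The logit of $b$ has been at least $\ln n$, and has since lost at most $U_t\le1/4$. Thus
$$\pi_t(*)\le\tfrac4n\min\{\pi_t(b),\pi_t(\mathcal Z)\}.$$
The larger of these two probabilities is at least $1/3$. So $\chi_t=\pi_t(*)/(\pi_t(b)\pi_t(\mathcal Z))\le12/n$.

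*An early iteration of Instance 2.* Here $-1/4\le\theta_t(b)\le\ln n$, so the softmax denominator at $x$ is at most $3n$. This gives $\pi_t(b)\ge1/(4n)$ and $\pi_t(\mathcal Z)\ge1/9$.

All previous iterations were early, so $\theta_t(x',*)\le U_t\le1/4$. The logits at each state sum to zero, so each denominator is at least $n+2$. Hence $\pi_t(*|x)$ and $\pi_t(*|x')$ are at most $2/n$, and
$$p_t^h=\Big(\frac1{n+3}+\frac\vartheta2\pi_t(*|x)\Big)\pi_t(*|x')\le\frac3{n^2},\qquad p^l_t=\vartheta\pi_t(b)\ge\frac1{12n}.$$
This proves the claim.

We have $\sum_{t<\zeta}\min\{1,D_t\}\le2$, because $\sum_{k<t}D_k<1$ for every $t<\zeta$. By (9), $\mathbb E\sum_{t<\zeta}E_t=O(\Lambda/n)$. By Markov's inequality, the probability that $\zeta$ is finite and not quiet is $O(\Lambda/n)$.

If $\zeta$ is finite and quiet, then $X_\zeta\ge\Lambda$, and (8) and (10) give
$$\theta_\zeta(b)-\theta_\zeta(*)\ge X_\zeta-2U_\zeta\ge X_\zeta\Big(1-\frac1{2\Lambda}\Big)\ge\ln(nT).$$
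This difference cannot decrease until $*$ is next played at $x$. Until then $\pi_t(*)\le1/(nT)$, so such a play occurs within the first $T$ episodes with probability at most $1/n$. This proves (i).

**Instance 3.** Take $\Lambda=\sqrt n$ and $\xi_t:=X_t/\sqrt n$. For quiet $t$, (8) and (10) give
$$\theta_t(*)=\Big(1+\frac1{2\sqrt n}\Big)z_t(*)-\frac{\xi_t}2\le\frac3{16}-\frac{5\xi_t}{16}.$$
Each null logit is $-\xi_t/\sqrt n\ge-\xi_t/16$. The mean lure logit is
$$\frac{X_t-z_t(*)}n-\frac{z_t(*)}{2\sqrt n}\ge\frac{\xi_t-\frac32U_t}{\sqrt n}\ge-\frac3{16}.$$
By Jensen's inequality, $\pi_t(*)\le\frac2ne^{-\xi_t/4}\min\{\pi_t(\mathcal L),\pi_t(\mathcal Z)\}$. Hence $\pi_t(*)\le1/4$ and $\chi_t\le6e^{-\xi_t/4}/n$.

Next, $\min\{1,D\}\le5(1-e^{-D/4})$ for $D\ge0$, and $D_t\le\xi_{t+1}-\xi_t$. Telescoping gives $\sum_te^{-\xi_t/4}\min\{1,D_t\}\le5$. By (9),
$$\mathbb E\sum_{t\text{ quiet}}E_t\le240/\sqrt n .$$
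So all iterations are quiet with probability at least $1-1920/\sqrt n$. This proves (ii).

**Leave-one-out baseline.** In a bandit, the increment of $z_t$ becomes $\bar\eta_t\sum_j(\hat r_j-\bar r)e_{a_j}$, where $\bar r$ is the batch mean and now $\bar\eta_t=\eta_t/(N_t-1)$. The coordinates still sum to zero, and the null coordinates are still non-increasing. Let $-X_t$ be their sum. Jensen's inequality gives the same bounds on $\pi_t(*)/\pi_t(\mathcal Z)$ as above.

If $m$ episodes play a null arm, then
$$X_{t+1}-X_t\ge\frac{\bar\eta_t\,m(N_t-m)}{4N_t}\ge\frac{\bar\eta_t}8\min\{m,N_t-m\}.$$
Group the episodes into independent pairs. Call a pair lured if it is (lure, null), and helpful if it contains $*$. Let $N_t^l,N_t^h$ count pairs, so that $p^l_t=\pi_t(\mathcal L)\pi_t(\mathcal Z)$ and $p_t^h\le2\pi_t(*)$.

Set $D_t=\bar\eta_tN_t^l/(8\Lambda)$, and use $2\bar\eta_tN^h_t$ in the definitions of $U_t$ and $E_t$. Then (10) is unchanged. Lemma 1 gives (9) with $64$ in place of $8$ and $\chi_t=\pi_t(*)/(\pi_t(\mathcal L)\pi_t(\mathcal Z))$. In Instance 1, a batch without $*$ still cannot decrease $\theta_t(b)-\theta_t(*)$. Both arguments therefore apply. ∎

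### B.2 Additional Lemmas

**Lemma 1.** *Let $N^h,N^l$ count two disjoint outcomes, of probabilities $p^h$ and $p^l>0$, in $N$ i.i.d. trials. For $y\ge y'>0$,*
$$\mathbb E\min\Big\{1,\frac{yN^h}{1+y'N^l}\Big\}\le\frac{2yp^h}{y'p^l}\,\mathbb E\min\{1,y'N^l\}.$$

*Proof.* Let $N'\sim\mathrm{Bin}(N-1,p^l)$. Conditioning on one trial shows that, for any function $\phi$,
$$\mathbb E[N^h\phi(N^l)]=Np^h\,\mathbb E\phi(N'),\qquad\mathbb E[N^l\phi(N^l)]=Np^l\,\mathbb E\phi(N'+1).$$
Since $N^h$ is an integer, the left side of the lemma is at most $\mathbb E[N^h\min\{1,y/(1+y'N^l)\}]$. By the first identity and $y\ge y'$, this is at most
$$Np^h\frac y{y'}\,\mathbb E\min\Big\{1,\frac{y'}{1+y'N'}\Big\}\le2Np^h\frac y{y'}\,\mathbb E\frac{y'}{1+y'(N'+1)}=\frac{2yp^h}{y'p^l}\,\mathbb E\frac{y'N^l}{1+y'N^l}.$$
The inequality uses $\min\{1,u\}\le2u/(1+u)$. The claim follows from $u/(1+u)\le\min\{1,u\}$. ∎

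## C Proofs in Section 4

### C.1 Proof of Theorem 2

Write $\langle\cdot\rangle=\langle\cdot\rangle_\nu$, $\psi:=\Psi(\nu)$, $u:=\max_s\Psi(s)$, and
$$G:=\langle|\alpha|\rangle=\|\nabla_\theta\Psi(\nu)\|_1,\qquad D:=\big[V^q(\nu)-V^\pi(\nu)\big]/\tau .$$
We must show that $D+\psi\le6G\ln(1/\psi)$. Since $\Gamma\ge14+K$, we have $u\le1$ and $Ku\le1/4$.

**Step 1: the log-ratio is close to $-\alpha$.** Define
$$\ell:=\ln(\pi/q)-\mathrm{KL},\qquad\Delta:=\gamma(\mathcal P^\pi\Psi-\mathcal P\Psi).$$
By (6), $\ell=\Delta-\alpha$. Also $|\Delta|\le u$.

By (6), $\gamma^k\mathbb E\Psi(s_k)\le\psi$. By assumption (ii), the same quantity is at most $\gamma^kR\psi$. Hence
$$\langle|\Delta|\rangle\le2\sum_{k\ge1}\gamma^k\mathbb E\Psi(s_k)\le2\psi\int_0^\infty\min\{1,R\gamma^y\}\,dy=2K\psi.\tag{11}$$

Let $m:=\min\{|\ell|,1\}$, so that $m\le|\Delta|+\min\{|\alpha|,1\}$. Then $m|\ell|\le m|\Delta|+|\alpha|\le u|\Delta|+2|\alpha|$, and so
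$$\langle m|\ell|\rangle\le\psi/2+2G.\tag{12}$$

**Step 2: an identity for $D$.** Let $h:=-(r+\gamma\mathcal PV^q-V^q)/\tau$. By (4), $h=\ln(1/q)+\gamma\mathcal P\mathbb H^q-\mathbb H^q$. Using $\mathrm{KL}\le1$, we get
$$h\ge\ln(1/q)-B,\qquad|h|\le|\ell|+\ln(1/\pi)+B.\tag{13}$$
At each state, $\sum_aqh=0$ and $\pi e^{-\ell}=qe^{\mathrm{KL}}$. So (3) gives
$$D=\langle h\rangle=\langle(1-e^{-\ell})h\rangle.\tag{14}$$

Let $\varphi(\ell):=e^{-\ell}-1+\ell\ge0$. Since $\sum_a\pi\ell=0$,
$$\sum_a\pi\,\varphi(\ell)=e^{\mathrm{KL}}-1\ge\mathrm{KL},\qquad\text{and hence}\qquad\langle\varphi(\ell)\rangle\ge\psi.\tag{15}$$
Call $(s,a)$ *starved* if $\ell<-1$. At all other pairs, $\varphi(\ell)\le m|\ell|$ and $|1-e^{-\ell}|\le2m$.

**Step 3: starved pairs contribute negatively.** At a starved pair, $\varphi(\ell)\ge(1-2/e)e^{-\ell}\ge e^{-\ell}/4$. By (15), $qe^{\mathrm{KL}}/4\le e^{\mathrm{KL}}-1$, so $q\le4\,\mathrm{KL}\le4e^{-\Gamma}$. By (13),
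$$h\ge\Lambda:=\Gamma-B-2=12+8K\big(B+\ln(HAR)\big).$$
Moreover, $1-e^{-\ell}\le-\varphi(\ell)$ at such a pair. By (12) and (15), $\langle\varphi(\ell)\mathbf 1_{\rm starved}\rangle\ge\psi/2-2G$. The contribution of starved pairs to (14) is therefore at most
$$-\Lambda\psi/2+2\Lambda G.\tag{16}$$

**Step 4: the other pairs.** For every $y$, we have $\pi\ln(1/\pi)\le\pi y+e^{-y}$. Thus $0\le\phi\le\bar\phi$ implies
$$\langle\phi\ln(1/\pi)\rangle\le y\langle\phi\rangle+\bar\phi\,HAe^{-y}.$$
Apply this to $\phi=|\Delta|\le R\psi$ with $y=\ln(HAR)$, and to $\phi=\min\{|\alpha|,1\}$ with $y=\ln(HA/\psi)$. Together with (11),
$$\langle m\,(\ln(1/\pi)+B)\rangle\le2K\psi\big(B+\ln(HAR)\big)+G\big(B+\ln(HA/\psi)\big)+2\psi.$$
By (12) and (13), the non-starved pairs contribute at most
$$2\langle m|h|\rangle\le(\Lambda/2-1)\psi+G\big(4+2B+2\ln(HA/\psi)\big).\tag{17}$$

Adding (16) and (17) gives $D+\psi\le2G\big(\Gamma+\ln(HA)+\ln(1/\psi)\big)$. Finally, $\ln(HA)\le B\le\Gamma\le\ln(1/\psi)$. ∎

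### C.2 Proof of Theorem 3

Let $\mathcal M$ be the set of point masses on states in the tabular case, and $\mathcal M=\{\rho\}$ otherwise. For $\nu\in\mathcal M$, let $\phi_t(\nu)$ and $\psi_t(\nu)$ be the values of $\Psi(\nu)$ at $w_t$, for temperatures $\tau_{t-1}$ and $\tau_t$ respectively. Let $\nabla\Psi_t(\nu)$ be the $w$-gradient of the latter, and let $G_t,D_t$ be the corresponding quantities from Appendix C.1. The mean of $\hat g_t$ is $g_t=-\tau_t\nabla\Psi_t(\rho)$.

The uniform policy maximizes $\mathbb H^\pi$, so it has $\phi_1\le H/\tau_0=\kappa/4$. Thus $\phi_1\le\kappa/4$ in both cases of (ii).

Call $t$ *good* if $w_t$ is in the ball of (i) and $\psi_t(\nu)\le\kappa$ for all $\nu\in\mathcal M$. This event is determined before iteration $t$, and it implies $\max_s\Psi(s)\le e^{-\Gamma}$.

**Step 1: cooling.** Optimality of $\pi^*_{\tau_{t-1}}$ at temperature $\tau_{t-1}$ gives
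$$\psi_t-\phi_t\le c\eta_t\big[V^{\pi^*_{\tau_t}}(\nu)-V^{\pi_t}(\nu)\big]=\eta_t\tau_t\,cD_t.\tag{18}$$
Since $\eta_t\le1$, this is at most $cH\le\kappa/8$. In particular, $\psi_1<\kappa/2$.

**Step 2: ascent compensates for cooling.** Let $\omega:=\lambda/(SAH)$. For good $t$,
$$\nabla\Psi_t(\nu)^\top\nabla\Psi_t(\rho)\ge\omega G_t^2.\tag{19}$$
For $\nu=\rho$, this follows from $JJ^\top\succeq\lambda I$ and $\|\cdot\|_1^2\le SA\|\cdot\|_2^2$. In the tabular case, (5) shows that the left side is $\sum_{s,a}o_\nu o_\rho\pi^2\alpha^2$. We then use $o_\rho\ge1/S$ and the Cauchy–Schwarz bound $G_t^2\le HA\sum_{s,a}o_\nu\pi^2\alpha^2$.

If $t$ is good and $\psi_t(\nu)\ge\kappa/2$, both assumptions of Theorem 2 hold with our choice of $R$. Hence
$$cD_t-\omega G_t^2\le6c\ln(2/\kappa)\,G_t-\frac{c\kappa}2-\omega G_t^2\le\frac{9c^2\ln^2(2/\kappa)}\omega-\frac{c\kappa}2=0.\tag{20}$$

**Step 3: the noise.** Let $I_k$ indicate that $k$ is good. For good $k$, Lemma 2 gives $\|\nabla\Psi_k(\nu)\|\le6H$ and $\|g_k\|\le6H\tau_k$. Lemma 3 bounds the conditional $L^p$ norm of $\hat g_k$ by $\sigma$.

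A random variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}$. We apply (7) to the first two expressions below and Minkowski's inequality to the third. With probability at least $1-(S+2)e^{-p}\ge1-\delta$, for all $t$ and all $\nu\in\mathcal M$,
$$\Big|\sum_{k\le t}I_k\eta_k\nabla\Psi_k(\nu)^\top(\hat g_k-g_k)\Big|\le12eHpv\le\frac\kappa8,\tag{21}$$
$$\Big\|\sum_{k\le t}I_k\eta_k(\hat g_k-g_k)\Big\|\le2epv\le1,\qquad\sum_{k\le t}I_k\eta_k^2\|\hat g_k\|^2\le e^2v^2\le\frac\kappa{200H^2}.\tag{22}$$
We work on this event from now on.

**Step 4: induction.** Iteration $1$ is good. Suppose $1,\dots,t$ are good. The definition of the temperatures gives $\sum_{k\le t}\eta_k\tau_k\le c^{-1}\ln(\tau_0/\tau_t)$. By (22), $w_{t+1}$ lies in the ball, and every step so far has length at most $1/(6H)$.

Lemma 2 and (19) now give, for $k\le t$,
$$\phi_{k+1}\le\psi_k-\eta_k\tau_k\omega G_k^2+\eta_k\nabla\Psi_k(\nu)^\top(\hat g_k-g_k)+25H^2\eta_k^2\|\hat g_k\|^2.\tag{23}$$

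Fix $\nu$, and let $t_0\le t$ be the last index with $\psi_{t_0}(\nu)<\kappa/2$. Sum (23) over $t_0\le k\le t$. For $k>t_0$, (18) and (20) give $\psi_k-\eta_k\tau_k\omega G_k^2\le\phi_k$. Using (21) at both ends of the sum, and (22), we obtain
$$\phi_{t+1}\le\frac\kappa2+\frac\kappa4+\frac\kappa8=\frac{7\kappa}8.$$
If $t<T$, Step 1 gives $\psi_{t+1}\le\kappa$, so $t+1$ is good.

**Step 5: removing the regularizer.** At $w_{t+1}$ and temperature $\tau_t$, we have $\max_s\Psi(s)\le1$. Hence, at every state,
$$V^*\le V^{\pi^*_{\tau_t}}_{\tau_t}\le V_{\tau_t}^{\pi_{t+1}}+\tau_t\le V^{\pi_{t+1}}+B\tau_t.\qquad∎$$

### C.3 Proof of Proposition 1

Write $\mathrm{osc}(y):=\max_ay(a)-\min_ay(a)$, and set
$$m:=\frac{e^{-\Omega-3}}A,\qquad\zeta:=\frac{\kappa m^2}{64},\qquad\Theta:=\frac1{m^2}\ln\frac{16(\Omega+1)}\kappa.$$
Run $T_0:=\lceil(6p\sigma\Theta/(\tau_0\zeta))^2\rceil$ iterations with $\eta:=\Theta/(\tau_0T_0)$. Then $\beta:=\eta\tau_0\le1$, and $T_0$ has the stated polynomial size.

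Let $M_t:=\eta\sum_{k<t}(\hat g_k-\nabla f^{\tau_0}(\theta_k))$. By (7) and Lemma 3, with probability at least $1-\delta$, we have $\|M_t\|\le2ep\sigma\eta\sqrt{T_0}\le\zeta$ throughout the run.

Let $\Sigma_t:=\mathrm{diag}(\pi_t)-\pi_t\pi_t^\top$. By (5), $\nabla f^{\tau_0}(\theta_t)=\Sigma_t(r-\tau_0\theta_t)$. So $y_t:=\theta_t-r/\tau_0-M_t$ satisfies
$$y_{t+1}=(I-\beta\Sigma_t)y_t-\beta\Sigma_tM_t.$$

Suppose $\mathrm{osc}(y_t)\le\Omega+1$, as is true at $t=1$. Then $\mathrm{osc}(\theta_t)\le\Omega+3$, so $\min_a\pi_t(a)\ge m$. The matrix $I-\beta\Sigma_t$ is therefore stochastic, with all entries at least $\beta m^2$. Hence
$$\mathrm{osc}(y_{t+1})\le(1-\beta m^2)\,\mathrm{osc}(y_t)+4\beta\zeta.$$
Since $4\zeta/m^2=\kappa/16$, the bound $\Omega+1$ persists, and $\mathrm{osc}(y_{T_0+1})\le\kappa/8$. At the final iterate,
$$\Psi=\mathrm{KL}\le\max_a\ln(\pi/q)\le\mathrm{osc}(\theta-r/\tau_0)\le\kappa/8+2\zeta\le\kappa/4.\qquad∎$$

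### C.4 Additional Lemmas

The constants in the next lemma do not depend on $\tau$. This is why the rate is $1/\epsilon^2$.

**Lemma 2.** *Suppose $\max_s\Psi(s)\le1$ at $w$. Then $\|\nabla_\theta\Psi(\nu)\|_1\le6H$ for every $\nu$. If also $\|w'-w\|\le1/(6H)$, and $J$ is $1$-Lipschitz with $\|J\|\le1$ on the segment $[w,w']$, then*
$$\Psi_{w'}(\nu)\le\Psi_w(\nu)+\nabla_w\Psi_w(\nu)^\top(w'-w)+25H^2\|w'-w\|^2.$$

*Proof.* Differentiate along a line in logit space with direction $y$, where $\|y\|_\infty\le1$. Let $u=\max_s\Psi(s)$ at the current point. At each state, set $\bar y:=y-\sum_a\pi y$ and $\mathrm{Var}:=\sum_a\pi\bar y^2\le1$. Then $\pi'=\pi\bar y$ and $\pi''=\pi(\bar y^2-\mathrm{Var})$. In particular, $\sum_a|\pi'|\le1$ and $\sum_a|\pi''|\le2$.

Since $\pi\ln(q/\pi)\le q/e$, we have $\sum_a\pi|\ln(\pi/q)|\le\mathrm{KL}+2/e\le1+u$. Therefore
$$|\mathrm{KL}'|=\Big|\sum_a\pi'\ln\frac\pi q\Big|\le2(1+u),\qquad|\mathrm{KL}''|=\Big|\sum_a\pi''\ln\frac\pi q+\mathrm{Var}\Big|\le5(1+u).$$

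Differentiate $\Psi=\mathrm{KL}+\gamma\mathcal P^\pi\Psi$ twice, and use $\|(I-\gamma\mathcal P^\pi)^{-1}\|_\infty=H$. This gives
$$\|\Psi'\|_\infty\le3H(1+u),\qquad\|\Psi''\|_\infty\le H\big(5(1+u)+2u+2\|\Psi'\|_\infty\big)\le13H^2(1+u).$$
The first bound proves the gradient claim.

By Grönwall's inequality, $1+u\le2\sqrt e$ within distance $1/(6H)$. The logits move by at most $\|w'-w\|$, so the Taylor remainder in $\theta$ is at most $22H^2\|w'-w\|^2$. Replacing $\theta(w')-\theta(w)$ by $J(w)(w'-w)$ in the linear term costs at most $3H\|w'-w\|^2$. ∎

**Lemma 3.** *If $\|J(w)\|\le1$ and $\tau\le\tau_0$, the estimator (1) has $L^p$ norm at most $\sigma$.*

*Proof.* Each score $\nabla_w\ln\pi_w(a_j|s_j)$ has norm at most $\sqrt2$. For $y\ge0$, we have $\Pr[\ln(1/\pi_w(a_k|s_k))>\ln A+y]\le e^{-y}$. So $\ln(1/\pi_w(a_k|s_k))$ has $L^p$ norm at most $\ln A+p$.

The index $L$ is independent of the unstopped trajectory. Conditionally on $L$, the estimator therefore has $L^p$ norm at most $\sqrt2(L+1)^2(1+\tau_0(p+\ln A))$. Finally, $\Pr[L\ge k]\le e^{-k/H}$ gives $\|L+1\|_{L^{2p}}\le3pH$, and $9\sqrt2\le13$. ∎
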